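\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\LSE}{LSE}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof of Consistency for the\\ Deep Log-Sum-Exp Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conti and Morelli fit implied volatility curves with the Deep Log-Sum-Exp
Neural Network. Their main theorem is a uniform law of large numbers, which
makes least squares over a growing family of these networks consistent. We
give an elementary, self-contained proof, made of one induction over the
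layers and one average over the parameters. It uses no covering numbers,
symmetrization or chaining. The errors need only a finite variance, the depth
may grow, and the growth condition is weaker than the original one. We also
prove their universal approximation theorem directly.
\end{abstract}

\section{Introduction}

A risk-neutral density can be recovered by fitting a curve to implied
volatilities and differentiating the resulting option prices twice. For the
fitting step, \citet{CM} propose the Deep Log-Sum-Exp Neural Network
(Deep-LSE), which stacks the log-sum-exp units of \citet{CGP} in the input
convex architecture of \citet{AXK}. Its statistical justification is their
Theorem~3.10. For networks of depth $L$, size $W$ and envelope $V_n$, this
theorem says that the empirical and population risks are uniformly close as
soon as
\begin{equation}\label{eq:CM}
W V_n^2\log\bigl(V_n^L W\bigr)=o(n).
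\end{equation}
Together with their universal approximation result, Theorem~3.7, it gives the
consistency of the estimator.

Two families of techniques lead to bounds of this type: (i) entropy methods
replace the function class by finite nets and control the noise on them
\citep{VW,AB,LS,SJSL}; (ii) averaging, or PAC-Bayesian, methods integrate an
exponential of the quantity of interest against a fixed distribution on the
class \citep{BK,AC}.

The only earlier proof of Theorem~3.10 that we know is the original one, and
it belongs to the first family. It compares the network with a deep max-affine
surrogate to obtain the envelope, and adds relay units in order to invoke the
covering bound of \citet[Theorem~14.5]{AB}. It then follows
\citet[Lemma~3.2]{SJSL} through symmetrization, a chaining inequality and the
evaluation of an entropy integral. The covering bound and the chaining
inequality are quoted, and each has a substantial proof of its own.

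This note makes two simplifications. First, on the side of the network, a
log-sum-exp unit and its derivative obey the same formula. One induction
therefore bounds both the output and its rate of change along any segment of
parameters, however small the temperatures are. Second, on the side of the
noise, the parameter set is convex. Shrinking it towards any of its points
shows that a uniformly random network has a known chance of landing near any
given one, so the supremum over the class is controlled by an average. We
never construct a net or choose a norm on the parameter space, and we quote no
result on empirical processes. The argument also replaces $\log(V_n^LW)$ in
\eqref{eq:CM} by the smaller $\log(2LV_n)$.

The individual tools are not new. The formula for the log-sum-exp is the
classical free-energy identity of Gibbs. The shrinking argument is the one
that \citet{BK} use for universal portfolios. The exponential moment bound
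under a finite variance is Lemma~2.1 of \citet{BT}, which we reprove in a
line. Closest in method are \citet{AC}, who combine a uniform prior on a
convex set with the polynomial $1+u+u^2/2$ to analyze a randomized estimator
for linear regression. Our contribution is to fit these tools to the Deep-LSE,
through Lemma~\ref{lem:bounds}.

Section~\ref{sec:network} defines the network and states the results, the main
one being Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes, and
Appendix~\ref{app:proofs} contains all the proofs.

\section{Deep Log-Sum-Exp Neural Network}\label{sec:network}

For $s\in\R^m$ and a temperature $T>0$, write
$\LSE_T(s)=T\log\sum_{k=1}^m e^{s_k/T}$. A Deep-LSE with $L$ layers and widths
$K=(K_1,\dots,K_L)$ takes an input $x\in\R^d$, starts from $z_0=0$, and
computes
\[
s^{(\ell)}_k=\alpha^{(\ell)}_k z_{\ell-1}+\langle a^{(\ell)}_k,x\rangle+b^{(\ell)}_k
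\quad(k\le K_\ell),\qquad
z_\ell=\LSE_{T_\ell}\bigl(s^{(\ell)}\bigr),\qquad
f_\theta(x)=z_L+c.
\]
The recursion weights $\alpha^{(\ell)}_k$ are positive for $\ell\ge2$, and
$\alpha^{(1)}_k=0$. The vector $\theta$ lists the recursion weights, slopes,
biases, temperatures and the constant $c$.

Fix a norm on $\R^d$ with dual norm $\|\cdot\|_*$. Let
$\X=\{x:\|x\|\le R\}$, and let $\|\cdot\|_\infty$ be the supremum norm on
$\X$. The sieve $\F_n$ of \citet{CM} consists of all networks with widths
$1\le K_\ell\le\bar K_\ell$ whose parameters satisfy
\begin{equation}\label{eq:box}
\|a^{(\ell)}_k\|_*\le S_\ell,\quad
|b^{(\ell)}_k|\le B_\ell,\quad
\alpha^{(\ell)}_k\le q_\ell,\quad
T_\ell\le\bar T_\ell,\quad
|c|\le C.
\end{equation}
Here $\bar T_\ell,q_\ell>0$ and $S_\ell,B_\ell,C\ge0$. The depth and all the
bounds may depend on $n$. The original definition also asks for $q_\ell<1$,
which we do not need. The envelope is
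\begin{equation}\label{eq:V}
V_n=C+v_L,\qquad\text{where}\quad v_0=0,\quad
v_\ell=q_\ell v_{\ell-1}+RS_\ell+B_\ell+\bar T_\ell\log\bar K_\ell .
\end{equation}
Unrolling the recursion gives the $V_n$ of their Theorem~3.8. Their size
parameter is
\[
W=(d+2)\sum_{\ell=1}^L\bar K_\ell+1+d(L-1).
\]
For fixed widths $K$, the admissible parameters form a bounded convex set
$\Theta_K$. Counting coordinates and width vectors, we have
\begin{equation}\label{eq:count}
\dim\Theta_K\le(d+2)\sum_{\ell=1}^L K_\ell-K_1+L+1\le W,
\qquad
2\prod_{\ell=1}^L\bar K_\ell\le2^W .
\end{equation}

\subsection{Bounds}

Apart from these counts, the uniform law uses only one fact about the network.
Its first half is the envelope bound of \citet{CM}. Both halves are proved in
Appendix~\ref{app:bounds}.

\begin{lemma}[Bounds along a segment]\label{lem:bounds}
For all $\theta,\eta\in\Theta_K$ and $t\in[0,1]$,
\[
\|f_\theta\|_\infty\le V_n
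\qquad\text{and}\qquad
\|f_{(1-t)\theta+t\eta}-f_\theta\|_\infty\le 2LV_n\,t .
\]
\end{lemma}

\subsection{Universal Approximation}

The next statement contains Theorem~3.7 of \citet{CM}; the case $L=1$ is due
to \citet[Theorem~2]{CGP}. The last layer can do all the work, so no deep
surrogate is required. What remains is the textbook approximation of a convex
function by its affine minorants, written out in Appendix~\ref{app:uat}.

\begin{theorem}[Uniform approximation at every depth]\label{thm:uat}
Let $f_0$ be continuous and convex on a compact convex set $D\subset\R^d$. For
every $L\ge1$ and $\delta>0$, some $L$-layer Deep-LSE satisfies
$\sup_D|f_\theta-f_0|<\delta$. Moreover, if $D=\X$ and
$S_L,B_L,\bar K_L\to\infty$ as $n\to\infty$, then
$\inf_{f\in\F_n}\|f-f_0\|_\infty\to0$.
\end{theorem}

\subsection{Sieve M-Estimation}

We observe $y_i=f_0(x_i)+\epsilon_i$ for $i\le n$, where the $\epsilon_i$ are
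i.i.d.\ with mean zero and variance $\sigma^2<\infty$. The points $x_i\in\X$
are deterministic, as in the framework of \citet{SJSL} that \citet{CM} adopt.
With $\|f\|_n^2=\frac1n\sum_i f(x_i)^2$, the empirical and population risks
are
\[
Q_n(f)=\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2,
\qquad
\overline Q_n(f)=\E\,Q_n(f)=\sigma^2+\|f-f_0\|_n^2 .
\]
We assume $\|f_0\|_n^2=o(n)$, which holds for every bounded $f_0$. We also
assume $V_n\ge1$. This loses nothing, since the original sieve has
$V_n\to\infty$ and the original proof requires $V_n>1$.

\subsubsection{Maximal Inequality}

The quantity to control is the largest correlation of a network with the
noise,
\[
Z_n=\sup_{f\in\F_n}|G_n(f)|,
\qquad\text{where}\quad
G_n(f)=\frac1n\sum_{i=1}^n\epsilon_i f(x_i).
\]
A supremum of continuous functions of $(\epsilon_1,\dots,\epsilon_n)$ is lower
semicontinuous. Hence $Z_n$ and $\sup_{\F_n}|Q_n-\overline Q_n|$ are
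measurable, and outer probability agrees with probability for both. The
remaining results are proved in Appendix~\ref{app:sieve}.

\begin{lemma}[Correlation with the noise]\label{lem:max}
For every $n$ and every $t\in(0,1]$,
\[
\E Z_n\le 2\sigma V_n\left(Lt+\sqrt{\frac{W\log(2/t)}{n}}\,\right).
\]
\end{lemma}

\subsubsection{Consistency}

\begin{theorem}[Uniform law and consistency]\label{thm:main}
Suppose that
\begin{equation}\label{eq:growth}
WV_n^2\log(2LV_n)=o(n).
\end{equation}
Then
\[
\sup_{f\in\F_n}\bigl|Q_n(f)-\overline Q_n(f)\bigr|\xrightarrow{\ p\ }0 .
\]
If also $\inf_{f\in\F_n}\|f-f_0\|_n\to0$, then every estimator
$\hat f_n\in\F_n$ with $Q_n(\hat f_n)\le\inf_{\F_n}Q_n+o_p(1)$ satisfies
$\|\hat f_n-f_0\|_n\xrightarrow{p}0$.
\end{theorem}

Since $2L\le W$ and $V_n\le V_n^L$, condition \eqref{eq:CM} implies
\eqref{eq:growth}. Theorem~\ref{thm:main} therefore contains Theorem~3.10 of
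\citet{CM} and the consistency statement that follows it. The extra hypothesis
in the second part is their assumption that the sieve is dense.
Theorem~\ref{thm:uat} verifies it for continuous convex $f_0$ when the bounds
on the last layer grow.

Condition \eqref{eq:growth} is strictly weaker than \eqref{eq:CM}. When $L$
and $V_n$ are bounded, for instance, it reads $W=o(n)$ in place of
$W\log W=o(n)$. When the only input is moneyness, as for a volatility curve at
one maturity, even Lemma~\ref{lem:max} can be skipped.

\begin{example}[One input]\label{ex:one}
If $d=1$ and $\|x\|=|x|$, then $\E Z_n\le3\sigma V_n/\sqrt n$. Both
conclusions of Theorem~\ref{thm:main} then hold with \eqref{eq:growth}
replaced by $V_n^2=o(n)$.
\end{example}

\section{Concluding Remarks}\label{sec:conclusion}

The uniform law for the Deep-LSE rests on two facts: the parameters range over
convex sets of dimension at most $W$, and the output changes at rate at most
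$2LV_n$ along their segments. Convexity in the input plays no part in it. Like
the theorem it reproves, our result concerns the fitted curve at the design
points as $n\to\infty$. It makes no claim about the derivatives of that curve
or about fine-tuning on a few quotes.

\appendix

\section{Proofs}\label{app:proofs}

Appendices~\ref{app:bounds} and~\ref{app:sieve} give the complete proof of
Theorem~\ref{thm:main}. Appendix~\ref{app:uat} is independent of them. We
write $V=V_n$ throughout.

\subsection{Bounds}\label{app:bounds}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
If $z=\LSE_T(s)$ with $s\in\R^m$, the numbers $p_k=e^{(s_k-z)/T}$ sum to one,
and their entropy $H=-\sum_kp_k\log p_k$ lies in $[0,\log m]$. When $s$ and
$T$ move along a smooth path, with a dot denoting the derivative,
\begin{equation}\label{eq:gibbs}
z=\sum_kp_ks_k+TH,
\qquad
\dot z=\sum_kp_k\dot s_k+\dot TH .
\end{equation}
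The first identity is the $p$-average of $z=s_k-T\log p_k$, and the second
comes from differentiating $\sum_kp_k=1$.

Fix $x\in\X$ and let the parameters move along $(1-t)\theta+t\eta$, which
stays in $\Theta_K$. By the first identity, \eqref{eq:box} and induction on
$\ell$,
\[
|z_\ell|\le q_\ell|z_{\ell-1}|+RS_\ell+B_\ell+\bar T_\ell\log\bar K_\ell\le v_\ell .
\]
The speed of each parameter is at most twice its bound in \eqref{eq:box}. So
the second identity and the product rule give, in the same induction,
\[
|\dot z_\ell|
\le q_\ell|\dot z_{\ell-1}|
 +2\bigl(q_\ell|z_{\ell-1}|+RS_\ell+B_\ell+\bar T_\ell\log\bar K_\ell\bigr)
\le q_\ell|\dot z_{\ell-1}|+2v_\ell\le2\ell v_\ell ,
\]
where the last step uses $q_\ell v_{\ell-1}\le v_\ell$. Hence $|z_L+c|\le V$
and $|\dot z_L+\dot c|\le2LV$. Integrating in $t$ finishes the proof.
\end{proof}

\subsection{Universal Approximation Theorem}\label{app:uat}

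\begin{proof}[Proof of Theorem~\ref{thm:uat}]
For $u\in D$, strictly separate the point $(u,f_0(u)-\delta/2)$ from the
closed convex epigraph of $f_0$. The separating hyperplane is not vertical,
because $(u,f_0(u))$ belongs to the epigraph. It is thus the graph of an
affine function $h$ with $h\le f_0$ on $D$ and $h(u)>f_0(u)-\delta/2$. The
last inequality persists near $u$, so compactness provides affine functions
$h_1,\dots,h_m$ such that, on $D$,
\[
f_0-\delta/2<\max_kh_k\le\LSE_T(h_1,\dots,h_m)\le f_0+T\log m .
\]
Give each of the first $L-1$ layers one neuron with zero slope and bias. Then
$z_{L-1}=0$, whatever the recursion weights and temperatures. Put
$h_1,\dots,h_m$ in the last layer, and take $c=0$ and $T_L\log m\le\delta/2$.
This network is within $\delta/2$ of $f_0$. Its recursion weights and
temperatures can be as small as we like, so it can be chosen in $\F_n$ once
$\bar K_L\ge m$ and $S_L,B_L$ bound the coefficients of the $h_k$.
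\end{proof}

\subsection{Sieve M-estimation and Consistency}\label{app:sieve}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Draw a sign and a width vector $K$ uniformly, and then draw $\eta$ uniformly
from $\Theta_K$, measuring volume in its affine hull. Let $\mu$ be the law of
$g=\pm f_\eta$. For any $\theta\in\Theta_K$, the set $(1-t)\theta+t\Theta_K$
lies in $\Theta_K$ and fills a fraction $t^{\dim\Theta_K}$ of it. By
\eqref{eq:count} and Lemma~\ref{lem:bounds},
\begin{equation}\label{eq:ball}
\mu\bigl\{g:\|g-f\|_\infty\le2LVt\bigr\}\ge(t/2)^W
\qquad\text{for every }f\in\F_n\cup(-\F_n).
\end{equation}
For $\lambda>0$, consider the average
\[
M=\int\prod_{i=1}^n
\exp\Bigl(\lambda\epsilon_ig(x_i)-\tfrac12\lambda^2V^2\epsilon_i^2\Bigr)\,\mu(dg).
\]
Every real $u$ satisfies $e^{u-u^2/2}\le1+u+u^2/2$, because
$u-u^2/2\le\log(1+u)$ for $u\ge0$ and $e^u\le1+u+u^2/2$ for $u\le0$. Take
$u=\lambda\epsilon_ig(x_i)$ and recall that $|g(x_i)|\le V$. For fixed $g$,
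each of the $n$ independent factors then has mean at most
$1+\lambda^2V^2\sigma^2/2$. By Jensen's inequality and Fubini's theorem,
\begin{equation}\label{eq:upper}
\E\log M\le\log\E M\le\tfrac12n\lambda^2V^2\sigma^2 .
\end{equation}
To bound $M$ from below, integrate only over the set in \eqref{eq:ball}, and
then take the supremum over $f$. This gives
\[
\log M\ge\lambda nZ_n-2\lambda LVt\sum_{i=1}^n|\epsilon_i|
-\tfrac12\lambda^2V^2\sum_{i=1}^n\epsilon_i^2-W\log(2/t).
\]
Taking expectations and using \eqref{eq:upper} and $\E|\epsilon_i|\le\sigma$,
we obtain
\[
\E Z_n\le2\sigma LVt+\lambda V^2\sigma^2+\frac{W\log(2/t)}{\lambda n}.
\]
The infimum over $\lambda>0$ is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\gamma\in(0,1]$ and take $t=\gamma/(LV)$ in Lemma~\ref{lem:max}:
\[
\E Z_n\le2\sigma\gamma
+2\sigma\sqrt{\frac{WV^2\bigl(\log(2LV)+\log(1/\gamma)\bigr)}{n}} .
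\]
The square root tends to zero by \eqref{eq:growth}, since
$\log(2LV)\ge\log2$. As $\gamma$ is arbitrary, $\E Z_n\to0$. Expanding the
square in $Q_n$ gives
\begin{equation}\label{eq:expand}
U_n:=\sup_{f\in\F_n}\bigl|Q_n(f)-\overline Q_n(f)\bigr|
\le\Bigl|\frac1n\sum_{i=1}^n\epsilon_i^2-\sigma^2\Bigr|+2|G_n(f_0)|+2Z_n .
\end{equation}
All three terms tend to zero in probability: the first by the law of large
numbers, the second because $\E\,G_n(f_0)^2=\sigma^2\|f_0\|_n^2/n\to0$, and
the third by Markov's inequality. This proves the uniform law. For the second
part,
\[
\|\hat f_n-f_0\|_n^2=\overline Q_n(\hat f_n)-\sigma^2
\le\inf_{f\in\F_n}\|f-f_0\|_n^2+2U_n+o_p(1)\xrightarrow{\ p\ }0 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:one}]
Apply \eqref{eq:gibbs} with $x$ moving and the parameters fixed. This gives
$|z_\ell'|\le q_\ell|z_{\ell-1}'|+S_\ell$, so $|f'|\le V/R$ for every
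$f\in\F_n$. With $N(u)=\frac1n\sum_{i:\,x_i\ge u}\epsilon_i$, we have
\[
G_n(f)=f(-R)N(-R)+\int_{-R}^Rf'(u)N(u)\,du,
\qquad
Z_n\le V|N(-R)|+\frac VR\int_{-R}^R|N(u)|\,du .
\]
Since $\E|N(u)|\le\sigma/\sqrt n$, we get $\E Z_n\le3\sigma V/\sqrt n$. The
previous proof now applies from \eqref{eq:expand} onwards.
\end{proof}

\end{document}
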